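# Touch Based Localization with Fewer Touches than Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** A guarded move returns one number, so a pose with $D$ degrees of freedom would seem to need $D$ moves. We ask how many are needed when the fingertip may follow any path, and we answer for every polyhedral object. Suppose that contact is detected to within a tolerance $\sigma$ and that an initial estimate of the pose is available. Error $O(\sigma)$ then takes exactly one move for a translation, two for a pose $(x,y,z,\theta)$, and three for a full rigid pose. For every feasible number of moves $k\le D$, the least total path length is $\Theta(\sigma^{1-D/k})$. Reacting *online* matters: for $D/2\le k<D$, the best *offline* plan has length $\Theta(1/\sigma)$. With one move fewer than these counts, no amount of travel suffices. In particular, two moves localize a convex polyhedron in six degrees of freedom to error $\Theta(\sqrt\sigma)$.

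## I. Introduction

A robot that knows the pose of an object only roughly can refine it by touch. The standard action is the *guarded move* [2], in which the hand follows a trajectory until it feels contact. Javdani et al. [1] choose such moves greedily from a fixed library, prune the hypotheses that disagree with each contact time, and compare the result with the best policy over that library.

Their experiments use straight moves, but their formulation allows any trajectory. This raises a question that a comparison within a library cannot answer: *over all trajectories, how few guarded moves can localize an object, and how far must the hand travel?* The count matters because every contact may disturb an object that the model assumes to be fixed.

The familiar answer is one contact per degree of freedom. However, a move also certifies that the path before the contact was free. A winding path can therefore force its first contact onto an edge or a vertex, which fixes two or three coordinates at once. The difficulty is to find the limits of this idea. An arbitrarily long path has arbitrarily many outcomes, so counting outcomes does not rule out even a single move.

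We determine these limits for every polyhedral mesh, convex or not. We find the exact number of moves needed to reach the accuracy of the sensor. We also find the optimal order of travel for each larger number of moves, both online and offline. The lower bounds on the number of moves come from families of poses in which every possible first contact is ambiguous.

## II. Related Work

The guarantee in [1] rests on adaptive submodularity [3]. Nan and Saligrama [4] found a gap in the underlying average-cost proof, and Al-Thani et al. [5] proved the logarithmic ratio up to a constant factor. These results bound the ratio of greedy to optimal cost. We study the optimum itself.

In fixture design, locating a part to first order requires contacts whose Jacobian has full rank, and hence six contacts [6]. Geometric probing [7], [8] counts the straight probes needed to reconstruct or recognize a shape, and Freimer et al. [9] use such probes for localization in known polygons. Grimson and Lozano-Pérez [10] match contacts to a model through pairwise distances, as we do in Theorem 3.

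Recent systems use free space in pose estimation [11], [12], or recover a pose from two tactile images [13]. They are evaluated empirically. We know of no earlier tight bounds on moves or travel for a sensor that reports only where an arbitrary path stopped.

Outside of robotics, the closest model is self-directed learning [14]. A guarded move predicts "free" until its first mistake, and our vertex raster is a continuous version of the scan that learns a box with two mistakes. Our coarse-to-fine schedules follow the idea of the egg-dropping puzzle. Finite sets in which no point is isolated by any of several maps, which we use in Lemma 7, appear in the theory of superpositions [15]. Krieg et al. [16] recover a vector in $\mathbb R^m$ from about $\log_2 m$ adaptive continuous measurements. They may use arbitrary functions, while ours are dictated by the object.

## III. Problem Formulation

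A *mesh* is a compact solid $K$ in the unit ball of $\mathbb R^3$, bounded by a connected, embedded, triangulated surface. Its *cells* are the vertices, open edges and open triangles. A *hull vertex* is a vertex of its convex hull. We triangulate a convex mesh using hull vertices only.

A pose $\phi=(t,\omega)$ is identified with the motion $g_\phi(x)=e^\omega x+t$, where $e^\omega$ rotates by $|\omega|$ about $\omega$. Write $K_\phi=g_\phi K$. We consider translations ($D=3$), translations with rotation about the vertical as in [1] ($D=4$), and all rigid motions ($D=6$). The initial estimate confines the pose to $\Phi=\{\phi\in\mathbb R^D:|\phi|\le r\}$.

Let $s_\phi(p)$ be the signed distance from $p$ to the surface of $K_\phi$, negative inside. Changing the pose moves each point of $K$ by at most $2|\phi-\phi'|$, so

$$|s_\phi(p)-s_{\phi'}(p)|\le 2|\phi-\phi'|.\tag{1}$$

### A. Actions and Observations

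An action $a$ is a unit-speed polygonal path of a point fingertip, starting from a home position at distance 3 from the origin. Its cost $c(a)$ is its full length. The observation is a stopping time $o\in[0,c(a)]$, or $o=\infty$ for no contact.

**Consistency** (tolerance $\sigma$): the pose $\phi$ is consistent with $o$ if

- $s_\phi(a(\tau))\ge-\sigma$ at all times $\tau\le o$, and
- $s_\phi(a(o))\le\sigma$ when $o$ is finite.

Thus the fingertip stops somewhere in a shell around the surface. Hypothesis Pruning in [1] instead requires $|o-a_\phi|\le\sigma$, where $a_\phi$ is the exact time of first contact. We call this the *timing model*. It implies the conditions above, so all our upper bounds hold there too.

### B. Policies

A *$k$-move policy* deterministically selects at most $k$ actions, each based on the earlier observations. It is *offline* if its actions are fixed in advance. A pose in $\Phi$ *survives* if it is consistent with every observation.

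The *error* of a policy is the largest possible diameter of the surviving set. Its *cost* is the largest possible total cost of its actions. Throughout, $K$ and $r$ are fixed and $\sigma\to0$.

## IV. Localization with Few Touches

Our policies are built mainly from two moves. We describe them here and analyze them in Section VII-A.

### A. Edge Sweep

The fingertip passes repeatedly across a convex edge, descending by a step $\eta$ between passes. The contact locates a point of the edge to within $O(\eta)$. It also lies within $O(\sigma)$ of a face of our choice, however large $\eta$ is. A cheap sweep therefore gives one precise constraint and one coarse constraint, which later moves can refine.

### B. Vertex Raster

The fingertip scans parallel planes, each lower than the last. Its first contact is next to the highest vertex, which fixes three coordinates.

### C. Guarantees

**Theorem 1.** *Let $K$ be any mesh, and let $r>0$ be small enough and $C$ large enough, depending on $K$. Suppose that $D/2\le k\le D$, or that $D=3$ and $k=1$. The least cost of a $k$-move policy with error at most $C\sigma$ is*

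$$\Theta\big(\sigma^{1-D/k}\big).$$

*If $D/2\le k<D$, the least cost of such an offline policy is $\Theta(\sigma^{-1})$.*

*Proof.* Section VII-B gives the policies, and Section VII-C gives the lower bounds. ∎

**Theorem 2.** *Let $K$ be any mesh, let $r>0$ be small enough, and allow any cost.*

*(a) For $D=4$ or $6$, every one-move policy has error $\Omega(1)$, even if $\sigma=0$.*

*(b) For $D=6$, the least error of a two-move policy is $O(\sigma^{1/2})$ and $\Omega(\sigma^{3/4})$. If $K$ is convex, it is $\Theta(\sigma^{1/2})$.*

*(c) For $D=6$ in the timing model, two moves achieve error $O(\sigma)$.*

*Proof.* The upper bounds are in Section VII-B. The lower bounds are in Sections VII-D and VII-E. ∎

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|---|---|
| $D=3$ | $\sigma^{-2}$ | $\sigma^{-1/2}$ | $1$ | $1$ | $1$ | $1$ |
| $D=4$ | impossible | $\sigma^{-1}$ | $\sigma^{-1/3}$ | $1$ | $1$ | $1$ |
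| $D=6$ | impossible | impossible | $\sigma^{-1}$ | $\sigma^{-1/2}$ | $\sigma^{-1/5}$ | $1$ |

*Table I. Order of the least cost for error $O(\sigma)$, for every mesh.*

For generic meshes, the number of moves does not depend on having an initial estimate.

**Theorem 3.** *Suppose that the distances between pairs of hull vertices are all distinct. For $D=4$, suppose also that no two hull vertices share a height or a vertical line. Let the object lie anywhere in a fixed ball that excludes home, with any orientation allowed by $D$. Then one, two and three moves, for $D=3,4,6$ respectively, determine the position of every point of $K$ to within $O(\sigma)$.*

*Proof.* See Section VII-F. ∎

## V. Examples

Three examples show the role of the assumptions.

**Observation 1:** Particles hide the one-move obstruction. Sample finitely many poses from a density, as in [1]. Almost surely their highest vertices have distinct heights. Let one path dip to these vertices in decreasing order of height, travelling more than $2\sigma$ between them. In the timing model, this move identifies the true particle. By Theorem 2(a), the same move leaves constant error on the continuous set of poses.

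**Observation 2:** Sharp edges are essential. If the surface is $C^2$, then $s_\phi(p)$ is $C^2$ near it. The adversary of Lemma 6 then works against online paths of any length, and error $O(\sigma)$ needs at least $D$ moves.

**Observation 3:** Theorem 3 needs a hypothesis on the shape. Cut one small corner from a prism over a regular $n$-gon, and consider its $n$ placements inside the uncut prism. Stop each move where it first meets the uncut prism. Each observation eliminates at most one placement, so at least $n-1$ moves are needed.

## VI. Conclusion and Future Work

For polyhedral objects with an initial estimate, one, two and three guarded moves are necessary and sufficient for three, four and six degrees of freedom. Table I gives the travel needed for each number of moves. In the timing model the counts are one, two and two.

Two quantitative gaps remain. For nonconvex meshes, the best two-move error lies between $\sigma^{3/4}$ and $\sigma^{1/2}$. In the timing model, the least cost of two moves for $D=6$ lies between $\sigma^{-2}$ and $\sigma^{-3}$. Our results are worst-case, assume a point fingertip, and have constants that depend on the mesh. We have not tested the moves on a robot.

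## VII. Appendix

We first construct the moves and combine them into policies. There, constants depend only on $K$, and $r$ is chosen small afterwards. We then prove the lower bounds, whose constants may also depend on $r$ and $C$.

### A. Constructing the Moves

A *ridge* is an edge with interior dihedral angle less than $\pi$. Fix a point $q$ inside a ridge with unit direction $e$. Take local coordinates centered at $q$, with $x$ along $e$ and $z$ along a unit vector $n\perp e$. We may choose $n$ anywhere in a small arc around the outward bisector.

In pose $\phi$, the ridge lies on a line $y=y_0+y_1x$, $z=z_0+z_1x$. The four coefficients are smooth in $\phi$ and vanish at $\phi=0$. Near $q$, the height of a point above the surface is

$$\chi=z-z_0-z_1x+\max(\alpha_+u,-\alpha_-u),\qquad u=y-y_0-y_1x,\tag{2}$$

where the slopes $\alpha_\pm$ lie between positive constants. In a fixed neighborhood of $q$, $\chi$ has the sign of $s_\phi$, and $|\chi|\le\Lambda|s_\phi|$ for a constant $\Lambda$. Consistency therefore gives

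$$\chi\ge-\Lambda\sigma\ \text{ up to the stop},\qquad |\chi|\le\Lambda\sigma\ \text{ at the stop}.\tag{3}$$

Let $W(\phi)=(0,y_0,z_0)$. Let $f(\phi,p)$ be the signed distance from $p$ to the plane of the face on the side $u<0$. Reversing the $y$ axis selects the other face.

Each move below begins with an approach from above, of length $O(1)$. This approach can be kept clear of the object because the complement of $K$ is connected and $r$ is small.

**Lemma 1** (edge sweep)**.** *Let $\sigma\le\eta\le w\le H\le r$. Suppose that any two current survivors satisfy*

$$|\Delta z_0|=O(H),\qquad |\Delta y_0|=O(w+|\Delta z_0|).$$

*Some action of cost $O(1+Hw/\eta)$ always stops, at a point $p$ such that every remaining survivor satisfies $|p-W(\phi)|=O(\eta)$ and $|f(\phi,p)|=O(\sigma)$.*

*Proof.* Work in the plane $x=0$. Take decreasing heights $h_j$, spaced by $\eta$, that cover the survivors' range of $z_0$ with margin $(\Lambda+1)\eta$ at each end. Let $\phi_j$ be a survivor whose $z_0$ is closest to $h_j$. Row $j$ is the horizontal segment at height $h_j$ with center $y_0(\phi_j)$ and half-length $Aw$, for a large constant $A$. The fingertip runs along each row from left to right, retraces it, and goes straight to the left end of the next row.

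There are $O(H/\eta)$ rows. Each connecting segment has length $O(w+|z_0(\phi_j)-z_0(\phi_{j+1})|)$. Since $z_0(\phi_j)$ is monotone in $j$, the cost is as claimed.

Fix a remaining survivor $\phi$. If $|h_j-z_0(\phi)|\le(\Lambda+1)\eta$, then $|z_0(\phi_j)-z_0(\phi)|=O(\eta)$, so $|y_0(\phi_j)-y_0(\phi)|=O(w)$. For large $A$, every such row starts left of $y_0(\phi)$ and ends right of it.

By (3), the fingertip cannot stop above $z_0+\Lambda\sigma$, and it cannot finish the first row below $z_0-\Lambda\sigma$. It therefore stops on one of these rows, or on a segment joining their left ends. Equations (2) and (3) now give $|p-W(\phi)|=O(\eta)$.

If $u\le0$ at $p$, then $|f(\phi,p)|\le|\chi|\le\Lambda\sigma$. Otherwise the fingertip has crossed $y=y_0$ on the current row, so $h_j\ge z_0-\Lambda\sigma$. Then (2) and (3) put $p$ within $O(\sigma)$ of the ridge, which lies in the chosen face. ∎

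With $H=w=r$, the hypothesis holds on all of $\Phi$. We call the resulting move a *full sweep*. It can be planned offline and costs $O(1/\eta)$.

**Lemma 2** (vertex raster)**.** *Let $\sigma\le\eta\le H\le r$. If the position of a hull vertex $v$ is known to within $O(H)$, some action of cost $O(1+H^3/\eta^2)$ stops within $O(\eta)$ of $g_\phi v$.*

*Proof.* Choose a height coordinate $z$ that has its unique maximum over $K$ at $v$. For small $r$ there is $c>0$ with

$$z(g_\phi v)-z(p)\ge c\,|p-g_\phi v|\qquad(p\in K_\phi,\ \phi\in\Phi).$$

Also, $K_\phi$ contains a ball of radius $3\eta$ within $O(\eta)$ of $g_\phi v$. Scan a cube of side $O(H)$ containing all these balls, from the top down, with layers and rows spaced by $\eta$. The path comes within $\eta$ of the center of the true ball, where the depth exceeds $\sigma$. Hence it stops at height at least $z(g_\phi v)-O(\eta)$, within $\sigma$ of $K_\phi$. The displayed inequality finishes the proof. ∎

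Let $P(\phi)$ be the point of the ridge with $x=z_1/2$. This point maximizes $z-x^2$ along the ridge.

**Lemma 3** (curved sweep)**.** *Some fixed action of cost $O(\sigma^{-3/2})$ stops within $O(\sqrt\sigma)$ of $P(\phi)$.*

*Proof.* Let $h$ decrease from $Ar$ to $-Ar$ in steps of $\sigma$, with $A$ a large constant. For each $h$, scan the surface $z=h+x^2$ over $|x|,|y|\le Ar$ along the rows $x\in\sqrt\sigma\,\mathbb Z$, joining adjacent rows by segments. With $h^*=z_0+z_1^2/4$, equation (2) becomes

$$\chi=(z-x^2-h^*)+(x-z_1/2)^2+\max(\alpha_+u,-\alpha_-u).$$

If $h<h^*-(\Lambda+1)\sigma$, the row nearest $z_1/2$ has a point with $\chi<-\Lambda\sigma$. So at the stop the first term is at least $-O(\sigma)$. The other two terms are nonnegative, and the sum is at most $\Lambda\sigma$. All three are therefore $O(\sigma)$. ∎

### B. Combining the Moves

We use one principle repeatedly. Take a list of coordinates of the measured quantities $W$, $P$, $g_\phi v$ and $f(\phi,p)$. Suppose that their differentials in $\phi$, at $\phi=0$ and $p=q$, span the dual of $\mathbb R^D$. Each stop lies within $O(r)$ of its landmark, so for small $r$ the Jacobian stays close to this full-rank matrix throughout the convex set $\Phi$. Hence $|\phi-\phi'|$ is at most a constant times the largest difference in the listed quantities.

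Fix a hull vertex $v$. Near $v$, the mesh is a cone over a simple polygon. Three corners of that polygon's convex hull give ridges at $v$ with linearly independent unit directions $e_1,e_2,e_3$.

Write $\dot v=t+\omega\times v$ for the velocity of $v$, and let $E_v$ be the span of its three coordinates. Define

$$E_i(\ell)=\{\,(t,\omega)\mapsto b\cdot(\dot v+\ell\,\omega\times e_i)\ :\ b\perp e_i\,\}.$$

For a sweep at $v+\ell e_i$, this space is spanned by $dy_0$ and $dz_0$. It is also spanned by the two *face functionals*, the differentials of $f$ for the two faces. Below, $\ell>0$ is small and fixed.

**Three degrees of freedom.** Here $E_i(\ell)=E_i(0)$, and $E_1(0)$ and $E_2(0)$ are distinct planes in $E_v$.

- $k=1$. Use Lemma 2 with $H=r$ and $\eta=\sigma$.
- $k=2$. Choose a face functional in $E_1(0)\setminus E_2(0)$. Choose the axis $n$ on ridge 2 so that its $dz_0$ is not in $E_1(0)$. A full sweep of ridge 1 with step $\sqrt\sigma$ gives $|\Delta\phi|=O(\sqrt\sigma+|\Delta z_0|)$, where $z_0$ refers to ridge 2. Now sweep ridge 2 with $H=r$, $w=\sqrt\sigma$ and $\eta=\sigma$. Both moves cost $O(\sigma^{-1/2})$. The first $f$ and the second $W$ determine the pose to within $O(\sigma)$.
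- $k=3$. Use full sweeps with step $r$ for three independent face functionals.

Offline, full sweeps of ridges 1 and 2 with step $\sigma$ suffice.

**Four degrees of freedom.** Let $\hat z$ be the vertical, so that $\omega=\theta\hat z$. Number the ridges so that $m=e_1\times e_2$ is not vertical. Then $m\times\hat z$ is a nonzero vector in the span of $e_1,e_2$. We can thus choose small $\ell_1,\ell_2>0$ with

$$(m\times\hat z)\cdot(\ell_1e_1-\ell_2e_2)\ne0.$$

Suppose that the velocity at $v+\ell_ie_i$ is parallel to $e_i$ for $i=1,2$. The difference of the two velocities is orthogonal to $m$, which forces $\theta=0$ and then $\dot v=0$. So $E_1(\ell_1)$ and $E_2(\ell_2)$ together span the dual.

- $k=2$. Use full sweeps at these two points with step $\sigma$. This plan is offline.
- $k=3$. Modulo $E_3(\ell)$, the dual has dimension two. The images of $E_1(\ell_1)$ and $E_2(\ell_2)$ span it, and both are nonzero, as translation along $e_3$ shows. So some face functionals $f_1,f_2$, one from each space, span the dual together with $E_3(\ell)$. Full sweeps for these faces with step $\sigma^{1/3}$ localize the pose to $O(\sigma^{1/3})$. Finish with a sweep of ridge 3 with $H=w=\sigma^{1/3}$ and $\eta=\sigma$. Each move costs $O(\sigma^{-1/3})$.
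- $k=4$. Use full sweeps with step $r$ for both faces at both points.

**Six degrees of freedom.** We need three spanning statements.

(i) *The spaces $E_1(\ell),E_2(\ell),E_3(\ell)$ span the dual.* Suppose that the velocity at $v+\ell e_i$ is $\lambda_ie_i$ for each $i$. Rigidity gives

$$0=(\lambda_ie_i-\lambda_je_j)\cdot(e_i-e_j)=(\lambda_i+\lambda_j)(1-e_i\cdot e_j)\qquad(i\ne j).$$

So every $\lambda_i$ is zero. Three noncollinear points are then at rest, and the motion vanishes.

(ii) *Some face functionals $f_i\in E_i(\ell)$, $i=1,2,3$, span the dual together with $E_v$.* We need face normals $n_i$ with $\det(e_1\times n_1,e_2\times n_2,e_3\times n_3)\ne0$. This determinant is trilinear in $n_i\in e_i^\perp$. It is not identically zero, because its columns can be made $e_1\times e_2$, $e_2\times e_3$ and $e_3\times e_1$. The two face normals at ridge $i$ span $e_i^\perp$, so some choice of faces works.

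(iii) *For small $\ell'>0$, there are a face functional $f_4\in E_1(\ell')$ and an axis at $v+\ell'e_2$ such that both of these lists span the dual:*

$$f_1,f_2,f_3,\ E_1(\ell'),\ dz_0\qquad\text{and}\qquad f_1,f_2,f_3,\ f_4,\ E_2(\ell').$$

At $\ell'=0$, take $f_4\notin E_2(0)$ and $dz_0\notin E_1(0)$. The last two entries of each list then span $E_v$, so (ii) applies. Spanning persists for small $\ell'$.

Each policy begins with full sweeps for the faces $f_1,f_2,f_3$, with a common step $\eta_0$. By (i), these localize the pose to $O(\eta_0)$.

- $k=3$. Take $\eta_0=\sigma$. This plan is offline.
- $k=4$. Take $\eta_0=\sigma^{1/2}$. Then raster $v$ with $H=\sigma^{1/2}$ and $\eta=\sigma$. Each move costs $O(\sigma^{-1/2})$, and (ii) gives error $O(\sigma)$.
- $k=5$. Take $\eta_0=\sigma^{1/5}$. Sweep at $v+\ell'e_1$ for the face $f_4$, with $H=w=\sigma^{1/5}$ and $\eta=\sigma^{3/5}$. The first list in (iii) gives $|\Delta\phi|=O(\sigma^{3/5}+|\Delta z_0|)$. We may therefore sweep at $v+\ell'e_2$ with $H=\sigma^{1/5}$, $w=\sigma^{3/5}$ and $\eta=\sigma$. Each move costs $O(\sigma^{-1/5})$, and the second list gives error $O(\sigma)$.
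- $k=6$. Take $\eta_0=r$, and repeat with the other three faces.

This proves the upper bounds of Theorem 1.

**Two moves for $D=6$.** Take a ridge with direction $e$, and a hull vertex $v'$ off its line. Choose $q$ and $n$ so that $d=q-v'$ satisfies $d\cdot e\ne0$ and $n\cdot(d\times e)\ne0$. Raster $v'$ with step $\sqrt\sigma$, and apply Lemma 3 at $q$.

At $\phi=0$ we have $dP=(dz_1/2,dy_0,dz_0)$. A motion that fixes $v'$ and $P$ to first order thus has $\omega\times d$ parallel to $e$, and $n\cdot(\omega\times e)=0$. Since $d\cdot e\ne0$, the first condition makes $\omega$ parallel to $d$. The second then gives $\omega=0$. So the error is $O(\sqrt\sigma)$.

For the timing model, build these two moves for tolerance $\sigma^2$, at cost $O(\sigma^{-3})$. Exact first contact is consistent at any tolerance, so the two exact contacts lie within $O(\sigma)$ of $g_\phi v'$ and $P(\phi)$. The reported points differ from them by at most $\sigma$. This proves Theorem 2(c).

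### C. Proving the Cost Bounds

**Lemma 4.** *A $k$-move policy with error at most $C\sigma$ has cost $L=\Omega(\sigma^{1-D/k})$, even in the timing model.*

*Proof.* Report each contact time rounded down to a multiple of $\sigma$. There are at most $(L/\sigma+2)^k$ runs. Their surviving sets cover $\Phi$, and each has volume $O(\sigma^D)$. ∎

The remaining lower bounds share an adversary. For a nonempty compact set $R\subset\Phi$, let $U(R)=\bigcup_{\phi\in R}K_\phi$.

**Lemma 5.** *For every action there are an observation and a point $p\in\partial U(R)$ with the following property. Every pose $\phi$ with $\operatorname{dist}(\phi,R)\le\sigma/2$ and $s_\phi(p)\le\sigma$ is consistent with that observation.*

*Proof.* Stop the path at its first point $p$ in $U(R)$. If there is none, report $\infty$ and take any boundary point as $p$. Up to the stop, $s_{\phi'}\ge0$ for all $\phi'\in R$. Now apply (1). ∎

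**Lemma 6.** *An offline policy with $k<D$ moves and error at most $C\sigma$ has cost $L=\Omega(1/\sigma)$.*

*Proof.* Put $\sigma'=\sigma/(4k)$, $\delta_0=A\sigma'$ and $\delta_i=\sqrt{\delta_{i-1}\sigma'}$. Choose the constant $A>1$ so large that $\delta_k=A^{2^{-k}}\sigma'>C\sigma$. Let $A'$ be a much larger constant.

Cover the paths by $O(L/\sigma+1)$ balls of radius $\sigma$. The translations that bring an edge of $K$ within $A'\sigma$ of one such ball have volume $O(\sigma^2)$. Suppose that $L\le c/\sigma$ for a small constant $c$. Then some translation $\phi_0$ with $|\phi_0|\le r/2$ keeps every edge at distance at least $A'\sigma$ from every path.

Consider a path point $p$ on the surface of a pose within $2\delta_0$ of $\phi_0$. By the choice of $A'$, throughout that neighborhood of $\phi_0$ the value $s_\phi(p)$ is the signed distance to the plane of a single triangle. It is thus smooth in $\phi$, with bounded second derivatives.

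Let $R_0$ be the ball of radius $\delta_0$ about $\phi_0$. We construct a ball $R_i$ of radius $\delta_i$ in an affine subspace of dimension $D-i$. Answer move $i$ by Lemma 5 applied to $R_{i-1}$. If the answer is $\infty$, take any such ball inside $R_{i-1}$.

Otherwise let $p_i$ be the stop. The function $\phi\mapsto s_\phi(p_i)$ has minimum $0$ on $R_{i-1}$, attained at some $\phi_i$. Within the affine hull of $R_{i-1}$, take a hyperplane through $\phi_i$ orthogonal to the radius to $\phi_i$. If $\phi_i$ is the center, any hyperplane through it will do. By minimality, the gradient vanishes along this hyperplane at $\phi_i$. Let $R_i$ be the ball of radius $\delta_i$ about $\phi_i$ in it.

Then $s_\phi(p_i)=O(\sigma^2)$ on $R_i$. Also, $R_i$ lies within $\sigma'$ of $R_{i-1}$, because $\delta_{i-1}^2+\delta_i^2\le(\delta_{i-1}+\sigma')^2$.

Every pose in $R_k$ is therefore within $\sigma/4$ of every $R_i$. By (1) and Lemma 5, all of $R_k$ survives. Its diameter exceeds $C\sigma$, which is a contradiction. ∎

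This completes the proof of Theorem 1.

### D. Proving the One-Move Bound

It suffices to treat $D=4$. We first make every vertex contact ambiguous.

**Lemma 7.** *Arbitrarily close to the identity there is a nonempty finite set $F$ of poses with the following property. For every $g\in F$ and every vertex $v$, some $g'\in F$ with a different rotation has $g'v=gv$.*

*Proof.* Let $K$ have $m$ vertices. Take $N=2m+1$ distinct small rotations $\rho_j$ about the vertical. Let $G$ be the set of vectors $\rho_jv-v$, and let $hG$ be its $h$-fold sumset.

Since $|hG|\le(h+1)^{Nm}$, these sizes cannot keep doubling. So for some $h$ bounded in terms of $m$, the set $X=hG$ satisfies $|X+G|\le2|X|$. This set is as close to $0$ as we wish when the rotations are small.

Start with the $N|X|$ poses that have translation in $X$ and rotation among the $\rho_j$. Each vertex takes at most $2|X|$ positions. Repeatedly delete a pose that is the only remaining one to put some vertex at some position. Each deletion exhausts a different pair of vertex and position, so there are at most $2m|X|<N|X|$ deletions.

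Let $F$ be what remains. Distinct poses that agree at a vertex have different rotations. ∎

Let $Z$ be the Minkowski sum of the segments $[0,\eta]\rho_je$, over all $j$ and all unit edge directions $e$. Here $\eta>0$ is a small constant. Let $R\subset\Phi$ consist of the poses of $F$ translated by vectors $z\in Z$. Apply Lemma 5, and let $R_p$ be the set of poses $\phi\in R$ with $p\in K_\phi$. All of them survive, and all have $p$ on their surface. Choose one for which $p$ lies in a cell of least dimension.

If that cell is a vertex, Lemma 7 gives a second pose in $R_p$, with the same $z$ and a different rotation.

Otherwise, some direction $\rho_je$ is parallel to the cell, and $z$ lies on a segment in $Z$ of length $\eta$ in that direction. As $z$ runs along this segment, $p$ stays in the affine hull of the moving cell. It cannot reach the cell's boundary, by minimality. So the whole segment of poses lies in $R_p$.

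In both cases the diameter of $R_p$ is at least a positive constant that does not depend on the action or on $\sigma$. This proves Theorem 2(a). ∎

### E. Proving the Two-Move Bound

Let $D=6$. We answer the first move so that a smooth family of poses survives, and then find an ambiguous subset of that family.

For a small constant $\eta>0$, let $T$ be the Minkowski sum of a ball of radius $\eta$ and the segments $[-\eta,\eta]e$, over all edge directions $e$. Define

$$R_0=\{\phi:|\phi|\le r/4,\ K_\phi\subset K+T\},\qquad R_1=\{g_\beta g_0:|\beta|\le\eta,\ g_0\in R_0\}.$$

Take $\eta$ so small that vectors in $T$ have norm less than $r/8$, and poses in $R_1$ have norm at most $r/2$. Then $U(R_0)=K+T$.

**Lemma 8.** *There are a finite set $Q\subset\partial K$ and a constant $r_1>0$ such that every $p_0\in\partial(K+T)$ equals $g_0q$ for some $g_0\in R_0$ and $q\in Q$. If $K$ is convex and $q$ is a vertex, we can also arrange that rotating $g_0$ about $p_0$ by any angle up to $r_1$ gives a pose in $R_0$.*

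*Proof.* All points of $(p_0-T)\cap K$ lie on $\partial K$. Choose one in a cell of least dimension $j$. The set $T$ has as a summand a fixed $j$-dimensional parallelotope parallel to this cell. So the chosen point lies in a translate of that parallelotope contained in $p_0-T$. By minimality, this translate lies in the open cell.

Let $Q$ contain the vertices and a net of each other cell, fine enough to meet every such translate. A translation $g_0$ by some $z\in T$ then proves the first claim.

Now let $K$ be convex, and let $p_0=q+z$ with $q$ a vertex. Both $T$ and $K+T$ have unique outward normals, since both have a ball as a summand. Let $n$ be the normal at $p_0$. It is normal to $K$ at $q$ and to $T$ at $z$. If another vertex $v$ has $v+z\in\partial(K+T)$, the normal there is also normal to $T$ at $z$, so it equals $n$. Hence $v$ lies in the face of $K$ exposed by $n$.

Since $q$ is a vertex of that face, some $b\perp n$ has $b\cdot(v-q)<0$ for all such $v$. Choose $\omega$ with $n\times\omega=b$. Then $n\cdot(\omega\times(v-q))<0$. So a small rotation about $p_0$ puts every vertex except $q$ in the interior of $K+T$. Take this pose as $g_0$.

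The other vertices remain interior under further small rotations about $p_0$, and under small translations that carry $p_0$ to a nearby boundary point. By convexity, all these poses lie in $R_0$. Compactness of $\partial(K+T)\cap(q+T)$ gives a uniform $r_1$. ∎

**The first move.** Apply Lemma 5 to $R_1$. The resulting point has the form $p=g_\beta p_0$, with $|\beta|\le\eta$ and $p_0\in\partial(K+T)$. Take $g_0$ and $q$ from Lemma 8, and put $g=g_\beta g_0$. Define the motions

$$h_\zeta(x)=q+e^\omega(x-q-\lambda e_q).$$

If $q$ is a vertex, we set $\lambda=0$ and $\zeta=\omega\in\mathbb R^3$. Otherwise $e_q$ is a fixed unit vector parallel to the cell of $q$, and $\zeta=(\lambda,\omega)\in\mathbb R^4$. For small $\zeta$ we have $p\in gh_\zeta K$, and the map $\zeta\mapsto gh_\zeta$ is bi-Lipschitz with uniform constants.

Write $gh_\zeta=g_{\beta(\zeta)}g_0$. If $|\beta(\zeta)|<\eta$, all small translates of this pose would lie in $R_1$, and $p$ would be interior to $U(R_1)$. So $|\beta(\zeta)|^2$ attains its minimum $\eta^2$ at $\zeta=0$. Its gradient vanishes there, and therefore

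$$\operatorname{dist}(gh_\zeta,R_1)=O(|\zeta|^2).$$

Put $\delta=c\sqrt\sigma$ for a small constant $c$. If $K$ is convex and $q$ is a vertex, put $\delta=r_1$ instead, since then $gh_\zeta\in R_1$ for $|\zeta|\le r_1$. By (1) and Lemma 5,

$$\text{every pose within }\sigma/4\text{ of }\{gh_\zeta:|\zeta|\le\delta\}\text{ survives the first move.}\tag{4}$$

**The second move, when $q$ is a vertex.** Apply Lemma 5 to $R_2=\{gh_\omega:|\omega|\le\delta\}$. This gives a point $p'\in gh_\omega K$ for some $|\omega|\le\delta$. Rotate this pose by an angle $\tau$ about a line through $p$ and $p'$. We obtain poses $gh_{\omega(\tau)}$ whose objects still contain $p'$, with $|\omega(\tau)-\omega|=\Theta(|\tau|)$.

Choose the sign of $\tau$ so that the linear term of $|\omega(\tau)|^2$ is nonpositive. Then $|\omega(\tau)|\le\delta+O(\tau^2/\delta)$. If $|\tau|$ is a small multiple of $\sqrt{\delta\sigma}$, the rotated pose is within $\sigma/4$ of $R_2$. By (4) and Lemma 5, both poses survive both moves.

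The error is thus $\Omega(\sqrt{\delta\sigma})$. This is $\Omega(\sigma^{3/4})$ in general, and $\Omega(\sigma^{1/2})$ for convex $K$.

**The second move, when $q$ is not a vertex.** Here

$$h_\zeta(x)=x+J_x\zeta+O(|\zeta|^2),\qquad J_x\zeta=\omega\times(x-q)-\lambda e_q.$$

For $x\in\partial K$, let $V_x$ be the space of directions parallel to its cell.

**Lemma 9.** *There are a nonempty compact set $Y$ in the unit ball of $\mathbb R^4$ and a constant $b>0$ with the following property. For every $\zeta\in Y$ and $x\in\partial K$, some $\zeta'\in Y$ has $|\zeta'-\zeta|\ge b$ and $J_x(\zeta'-\zeta)\in V_x$.*

*Proof.* It suffices to find such a set for each cell, and then to rescale the Minkowski sum of these sets.

At a vertex, $J_x\xi=0$ imposes three linear conditions on $\xi\in\mathbb R^4$. On a triangle, the normal component of $J_x\xi$ is affine in $x$, so making it vanish identically also imposes three conditions. In both cases take $\{0,\xi\}$ for a nonzero solution $\xi$.

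On an edge $x=x_0+\ell e$, the projection of $J_x\xi$ to $e^\perp\cong\mathbb R^2$ has the form $M(\xi)(1,\ell)^\top$, where $M:\mathbb R^4\to\mathbb R^{2\times2}$ is linear. If $M$ has a nonzero kernel vector $\xi$, again take $\{0,\xi\}$. Otherwise take the preimage under $M$ of the orthogonal $2\times2$ matrices. Multiplying such a matrix on the right by the reflection that fixes $(1,\ell)^\top$ preserves its value on that vector. It gives another orthogonal matrix at distance $2$ from the first. ∎

Since $Q$ is finite, we may use the same $b$ for every $q$. Let $\epsilon$ be a small multiple of $\sqrt\sigma$, and apply Lemma 5 to $R_2=\{gh_{\epsilon\zeta}:\zeta\in Y\}$. This gives $p'=gh_{\epsilon\zeta}(y)$ for some $\zeta\in Y$ and $y\in\partial K$.

Let $A=2\max_{x\in K}\|J_x\|$. We choose $x\in\partial K$ with $|x-y|=O(\epsilon)$, such that $y-u\in\partial K$ whenever $u\in V_x$ and $|u|\le A\epsilon$. To do so, take a closed triangle containing $y$, and count its side lines within $A\epsilon$ of $y$.

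- If there are none, take $x=y$.
- If there is one, take a nearby point of that open side.
- If there are two, take their common vertex.

Three is impossible for small $\epsilon$.

Take $\zeta'$ from Lemma 9, and put $u=\epsilon J_x(\zeta'-\zeta)$. Then $y-u\in K$, and

$$h_{\epsilon\zeta'}(y-u)=y-u+\epsilon J_x\zeta'+O(\epsilon^2)=h_{\epsilon\zeta}(y)+O(\epsilon^2).$$

So $p'$ is within $\sigma$ of $gh_{\epsilon\zeta'}K$, provided that $\epsilon/\sqrt\sigma$ is small enough. By (4) and Lemma 5, both $gh_{\epsilon\zeta}$ and $gh_{\epsilon\zeta'}$ survive. They are $\Omega(\sqrt\sigma)$ apart, which completes the proof of Theorem 2(b). ∎

### F. Removing the Initial Estimate

For $D=3$, raster one hull vertex over the whole ball, as in Lemma 2.

Otherwise, let $\Gamma$ be a quadratic function whose Hessian lies between fixed positive multiples of the identity. Consider the action that visits a $\sigma$-net of the ball in decreasing order of $\Gamma$. It reaches each net point from outside the ball, along the ray from the minimizer of $\Gamma$, and retreats the same way.

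The maximum of $\Gamma$ on the object is attained at a hull vertex. Within $O(\sigma)$ of that vertex is a net point of depth at least $2\sigma$. So the action stops within $\sigma$ of an object point $x$ with $\Gamma(x)\ge\max_{K_\phi}\Gamma-O(\sigma)$.

Write $x=\sum_i\lambda_iv_i$ as a convex combination of the placed hull vertices. Strong convexity gives

$$O(\sigma)\ \ge\ \sum_i\lambda_i\Gamma(v_i)-\Gamma(x)\ \ge\ c\sum_{i,j}\lambda_i\lambda_j|v_i-v_j|^2\ \ge\ c'\big(1-\max_i\lambda_i\big).$$

The stop is therefore within $O(\sigma)$ of a hull vertex that nearly maximizes $\Gamma$.

Use $\Gamma(x)=|x|^2$ to obtain a stop $p_1$, and then $\Gamma(x)=|x-p_1|^2$ to obtain $p_2$. These lie near distinct hull vertices, and for small $\sigma$ their distance identifies the pair. For $D=4$, their heights tell us which is which. The pair is not vertical, so it determines the pose to within $O(\sigma)$.

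For $D=6$, make a third move with

$$\Gamma(x)=\operatorname{dist}(x,\text{line }p_1p_2)^2+\mu|x-p_1|^2.$$

Choose the constant $\mu>0$ with $4\mu$ less than the squared inradius of $K$. Neither of the first two vertices then nearly maximizes $\Gamma$, so the move finds a third hull vertex. The three distances identify all three vertices. Distinct hull vertices are not collinear, so they determine the pose to within $O(\sigma)$. This proves Theorem 3. ∎
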